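\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}

\begin{document}

\title{\bf How Much Rationality Does the Strategic LQG System Need?\\ Tight Bounds for Linear-Quadratic Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The layered Vickrey-Clarke-Groves (VCG) mechanism of Ma and Kumar coordinates Linear-Quadratic-Gaussian (LQG) agents under a recursive assumption of rationality. Over $T$ steps, an agent must rely on a chain of about $T$ beliefs concerning the rationality of others. We determine how far this chain can be shortened. We consider scalar agents with known nonzero parameters, and all mechanisms with linear balanced dispatch, linear disclosure and quadratic payments in which truth-telling is efficient and a strict ex post equilibrium. The \emph{depth} of a mechanism is the number of rounds of deleting bids that are not best replies after which the dispatch must be optimal.

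Depth $T-1$ is always attainable. It cannot be improved if the agents have a common pole, however many numbers they bid. For almost all systems, it also cannot be improved with one number per step. In both cases, one round fewer leaves the welfare loss unbounded. However, if some two poles are neither equal nor reciprocal, then two numbers per step give depth at most three for every horizon. Three is optimal for $T\ge4$ and almost all systems with poles in $(0,1)$.

The saving has a price. For almost all stable systems and $3\le k\le T$, the worst ratio of the social cost of a wrong bid to its private cost, minimized over mechanisms of depth at most $k$, is $e^{\Theta(T/k)}$ up to constant factors.
\end{abstract}

\section{Introduction}

Mechanism design seeks rules under which self-interested agents bring about a socially optimal outcome. In a static problem the VCG mechanism \cite{groves} does so while asking very little of the agents: each can see that truth-telling is best without forming any opinion about the others. This is valuable to an Independent System Operator (ISO) that must balance many generators and loads.

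Ma and Kumar \cite{mk,mk2} propose a layered VCG mechanism for agents that are LQG systems with private states. Their incentive guarantee assumes rationality in a recursive sense. The last bid needs no belief about the others. The bid before it needs the belief that the last bids will be rational, and each earlier bid needs one more level of belief. Such an assumption is needed because a bid shows up in the dispatch, and an opponent could reward a lie through its later bids. For a market that clears every five minutes, one day gives a chain of almost three hundred beliefs.

We ask whether a better mechanism could do with a shorter chain. We answer this for mechanisms with linear dispatch and quadratic payments, allowing bids of any dimension.

\begin{enumerate}
\item \emph{With the bid format of \cite{mk}, no step can be saved.} For almost all systems, the least depth with one number per step is $T-1$. If the agents have a common pole, the least depth is $T-1$ in every bid format (Theorems \ref{thm:one} and \ref{thm:full}).
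\item \emph{A second number reduces the depth to three}, provided that some two poles are neither equal nor reciprocal. For $T\ge4$ and almost all systems with poles in $(0,1)$, depth two is impossible (Theorems \ref{thm:two} and \ref{thm:three}).
\item \emph{Shallow mechanisms are fragile.} Under VCG payments, a wrong bid costs the bidder exactly what it costs society. For almost all stable systems, depth $k\ge3$ forces the ratio of these costs to be exponential in $T/k$, and a ratio of this form can be attained (Theorem \ref{thm:trade}). A bounded ratio therefore requires depth linear in $T$.
\end{enumerate}

Section \ref{sec:rel} discusses related works. Section \ref{sec:model} sets up the market and the benchmark of depth $T-1$. Section \ref{sec:two} constructs the two-bid mechanism, and Section \ref{sec:low} proves the lower bounds. Section \ref{sec:end} concludes.

\section{Related Works}\label{sec:rel}

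The model, the decomposition into layers and the recursive notion of rationality are due to Ma and Kumar \cite{mk,mk2}. Bergemann and V\"alim\"aki \cite{bv} and Athey and Segal \cite{as} implement efficient dynamic policies in equilibrium, and Bergemann and Bojko \cite{bb} do so without a common prior. In these results each agent expects the others to be truthful. Cs\'oka \cite{csoka} shows that iterated weak dominance can eliminate every efficient profile of the balanced mechanism of \cite{as}, and proposes a mechanism with guaranteed expected payoffs. Nagel and Saitto \cite{ns} show that dominance often requires hiding earlier moves. In our market an agent's own dispatch cannot be hidden from it.

Our deletion procedure is a local variant of the backward procedures of Penta \cite{penta} and Perea \cite{perea}. Penta obtains full implementation in dynamic environments from a contraction property. Oll\'ar and Penta \cite{op} design transfers that weaken the effect of one agent's lies on another's incentives. Our two-bid mechanism pursues the same aim through the dispatch.

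The amount of reasoning that a mechanism requires has been studied in static problems. Abreu and Matsushima \cite{am} trade small fines against many rounds of deletion. De Clippel et al.\ \cite{css} design for level-$k$ agents, and B\"orgers and Li \cite{bl} study mechanisms that need only first-order beliefs. Our proofs use the dynamic envelope argument of Pavan et al.\ \cite{pst} and Radner's argument for the optimality of affine rules \cite{radner}.

We know of no earlier bounds that determine how the required order of rationality grows with the horizon of a stochastic dynamic system.

\section{The LQG Market and the One-Bid Mechanism}\label{sec:model}

There are $N\ge2$ agents and times $0,\dots,T-1$, with $T\ge3$. Agent $i$ has dynamics and utility
\[
x_i(t+1)=a_ix_i(t)+b_iu_i(t)+w_i(t),\qquad
\sum_{t=0}^{T-1}\big[q_ix_i^2(t)+r_iu_i^2(t)\big].
\]
The parameters are known, with $a_i,b_i\ne0$ and $q_i,r_i<0$. We call $a_i$ the \emph{pole} of agent $i$, and call the system \emph{stable} if all $|a_i|<1$. The initial states and noises are independent centered Gaussians with positive variances. The dispatch must be \emph{balanced}: $\sum_iu_i(t)=0$. We write $u(t)=K(t)x(t)$ for the control law that maximizes expected social welfare. ``Almost all systems'' excludes a Lebesgue null set of parameters $(a_i,b_i,q_i,r_i)_{i\le N}$ that does not depend on $T$.

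Let $z_i$ be the free response, given by $z_i(0)=x_i(0)$ and $z_i(t+1)=a_iz_i(t)+w_i(t)$. Agent $i$ can compute it, and no bid affects it. The remainder $x_i-z_i$ is a linear function of $u_i$. Put
\[
\cC_i(u_i):=-\sum_t\big[q_i(x_i(t)-z_i(t))^2+r_iu_i^2(t)\big],\qquad
\gamma_i(t):=2q_ib_i\sum_{l=1}^{T-1-t}a_i^{2l-1}.
\]
Note that $\gamma_i(t)\neq0$ for $t\le T-2$. Now expand the utility, and replace $z_i(\tau)$ by its conditional mean wherever it multiplies an earlier input. If agent $i$ pays $p_i$, its expected net utility as seen from time $t$ becomes
\begin{equation}\label{eq:red}
\E\Big[\sum_{\tau\ge t}\gamma_i(\tau)z_i(\tau)u_i(\tau)-\pi_i\Big],\qquad \pi_i:=p_i+\cC_i(u_i),
\end{equation}
plus a term that no present or future bid affects. We work with \eqref{eq:red} throughout.

We next write the layers of \cite{mk} in terms of $z$. Let $\cU_s$ be the space of deterministic balanced paths that vanish before time $s$. The positive definite form $\cC:=\sum_i\cC_i$ defines an inner product with $\langle u,u\rangle=\cC(u)$. Let $\cV_s$ be the orthogonal complement of $\cU_{s+1}$ in $\cU_s$. Define the \emph{exposure} of agent $i$ to a path by
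\[
y_{i,s}(u):=\sum_{t\ge s}\gamma_i(t)a_i^{t-s}u_i(t).
\]
If $v\in\cU_s$ and the random variable $\theta$ is determined by time $s$, then
\begin{equation}\label{eq:exp}
\E\sum_t\gamma_i(t)z_i(t)\,\theta v_i(t)=\E[\theta z_i(s)]\,y_{i,s}(v).
\end{equation}
Let $L_{j,s}\in\cV_s$ be the path with $y_{j,s}(v)=2\langle L_{j,s},v\rangle$ for all $v\in\cV_s$, and let
\[
M_{ij}(s):=y_{i,s}(L_{j,s})=2\langle L_{i,s},L_{j,s}\rangle .
\]
For a stable system, $\gamma_i(t)$ is bounded and $\cC(u)$ is comparable to $|u|^2$, uniformly in $T$. The Gram matrices $M(s)$ are then uniformly bounded as well.

\begin{lemma}\label{lem:layer}
The optimal dispatch is $u^*=\sum_{s,j}z_j(s)L_{j,s}$. A nonanticipative balanced dispatch $u$ loses $\E\,\cC(u-u^*)$ in welfare. The value of $L_{j,s}$ at time $s$ is column $j$ of $K(s)$.
\end{lemma}
\begin{proof}
Write $u=\sum_su^s$ with $u^s\in\cV_s$. Since $\cV_s\perp\cU_{s+1}$, the component $u^s$ depends only on $u(0),\dots,u(s)$. By \eqref{eq:exp}, expected welfare is a constant plus
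\[
\E\Big[\sum_{s,i}z_i(s)y_{i,s}(u^s)-\cC(u)\Big]=\E\big[2\langle u^*,u\rangle-\langle u,u\rangle\big].
\]
Completing the square gives the first two claims. The third follows by comparing the coefficients of $z_j(s)$ in $u^*(s)=K(s)x(s)$.
\end{proof}

We now describe the mechanisms that the ISO may use.

\begin{defn}[LQ mechanism]
At each time $t$ the agents simultaneously bid vectors $m_i(t)$ of any fixed dimensions, possibly zero. The dispatch $u(t)$ is linear in the bids made so far, and is balanced for all bids. Each payment is a polynomial of degree at most two in the bids, settled at the end.

The \emph{history} $\xi$ at time $t$ consists of $z(0),\dots,z(t)$ and all earlier bids. The \emph{observation} $h$ of agent $i$ consists of $z_i(0),\dots,z_i(t)$ and a linear function of the earlier bids. It includes the agent's own earlier observations, bids and dispatch. A \emph{strategy} chooses each bid as a measurable function of $h$ and a private random seed, with norm at most a constant times $1+|h|$.

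The mechanism specifies \emph{truthful} bids $\mu_{i,t}(h)$, linear in $h$, with two properties.
\begin{itemize}
\item[(EF)] Truthful bidding produces $u^*$.
\item[(IC)] At every history, if the others bid truthfully from then on, then truthful bidding is a best reply, and every best reply starts with the truthful bid.
\end{itemize}
\end{defn}

The dispatch and payments of \cite{mk} have this algebraic form when their Groves terms are quadratic. Property (IC) is strict within-period ex post incentive compatibility. It does not explain why the others should be expected to be truthful. The next definition counts the reasoning needed for that.

\begin{defn}[Depth]
A \emph{conjecture} of an agent at an observation $h$ consists of a distribution, with finite second moments, on the histories consistent with $h$, together with strategies for the others from that time on. Every bid is \emph{$0$-rational}. A strategy is \emph{$k$-rational} if it makes only $k$-rational bids. A bid is \emph{$(k+1)$-rational} at $h$ if it is, with probability one, the first bid of some best reply to a conjecture whose strategies are $k$-rational. The \emph{depth} of the mechanism is the least $k$ for which every profile of $k$-rational strategies produces $u^*$ almost surely.
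\end{defn}

The sets of $k$-rational bids decrease with $k$, and by (IC) they always contain the truthful bid. As in \cite{mk}, no inference about rationality is drawn from past play: a conjecture is formed afresh at each observation.

We also measure the damage done by a wrong bid. Let $W_{i,t}(\xi,m)$ be the value of \eqref{eq:red} when the history at time $t$ is $\xi$, the present bids are $m$, and all later bids are truthful. It is a polynomial of degree at most two. Suppose that agent $i$ alone adds $\eta$ to its truthful bid at time $t$. By (IC) it loses $\frac12\eta^TG_{i,t}\eta$, for a constant positive definite matrix $G_{i,t}$. By linearity, the dispatch changes by a deterministic path $D_{i,t}\eta\in\cU_t$. By Lemma \ref{lem:layer}, society loses $\cC(D_{i,t}\eta)$.

\begin{defn}[Fragility]
The \emph{fragility} of the mechanism is
\[
\Gamma:=\max_{i,t}\ \sup_{\eta\ne0}\ \frac{\cC(D_{i,t}\eta)}{\frac12\eta^TG_{i,t}\eta}.
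\]
\end{defn}

Our benchmark is the counterpart of the main theorem of \cite{mk}. We prove it directly, with simpler payments. At each time $s\le T-2$, agent $i$ bids one number, whose truthful value is $z_i(s)$. The ISO sets
\[
u=\sum_{s,j}m_j(s)L_{j,s},\qquad \pi_i=\frac12\sum_sM_{ii}(s)m_i^2(s).
\]
If $M_{ii}(s)=0$, then $L_{i,s}$ and the $i$-th row and column of $M(s)$ vanish. In that case, here and in Section \ref{sec:two}, agent $i$ is not asked to bid at time $s$.

\begin{theorem}\label{thm:one}
This is an LQ mechanism with depth at most $T-1$ and fragility $1$.
\end{theorem}
\begin{proof}
Lemma \ref{lem:layer} gives (EF). By \eqref{eq:exp}, the payoff \eqref{eq:red} is a constant plus
\[
\E\sum_{s\ge t}\Big[-\frac12M_{ii}(s)\big(m_i(s)-z_i(s)\big)^2+z_i(s)\sum_{j\ne i}M_{ij}(s)m_j(s)\Big].
\]
If the others are truthful after time $t$, then agent $i$ cannot affect the cross terms, so its best reply is truthful. This proves (IC). By induction, it also shows that $k$-rational bids are truthful at all times $t\ge T-1-k$. Finally, $\Gamma=1$ because $\cC(L_{i,s})=M_{ii}(s)/2$.
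\end{proof}

\section{The Two-Bid Mechanism}\label{sec:two}

In the mechanism above, one bid both determines what the others see next and enters their payoffs. We separate these two roles. Each agent reports $z_i(s)$ twice, as an \emph{open} bid $o_i(s)$ and a \emph{sealed} bid $\zeta_i(s)$. The open bid is dispatched at once. Any difference between the two is settled later in energy, in such a way that the other agents are exposed only to the sealed bid.

Let $\alpha_i:=a_i+1/a_i$. Two poles are neither equal nor reciprocal exactly when their $\alpha_i$ differ. Suppose that $\alpha_1\ne\alpha_2$, and fix $3\le k\le T$. Divide the times $0,\dots,T-3$ into $k-2$ consecutive blocks of length at most $d:=\lceil (T-2)/(k-2)\rceil$. Write $\bar s$ for the last time in the block containing $s$.

For each agent $j$ and time $s\le T-3$, we need a balanced path $S_{j,s}$, supported on $\{\bar s,\bar s+1\}$, such that
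\begin{equation}\label{eq:settle}
y_{i,s}(S_{j,s})=M_{ij}(s)\quad(i\ne j),\qquad y_{j,s}(S_{j,s})=\tfrac12M_{jj}(s).
\end{equation}
A path with values $v$ and $v'$ at these two times gives agent $i$ the exposure
\[
a_i^{\bar s+1-s}\gamma_i(\bar s+1)\big(\rho_i(\bar s)v_i+v_i'\big),\qquad \rho_i(t):=\frac{\gamma_i(t)}{a_i\gamma_i(t+1)}.
\]
From the formula for $\gamma_i$, we have $\rho_i(T-3)=\alpha_i$ and $\rho_i(t-1)=\alpha_i-1/\rho_i(t)$. Since $|\alpha_i|\ge2$, induction shows that $\rho_i(t)$ has the sign of $\alpha_i$ and modulus at least $1$. The map $\rho\mapsto-1/\rho$ increases on each half-line, so induction also gives
\[
|\rho_1(t)-\rho_2(t)|\ge\min\{2,|\alpha_1-\alpha_2|\}>0 .
\]
Thus, for any numbers $c_i$, the equations $\rho_iv_i+v_i'=c_i$ have the balanced solution
\begin{equation}\label{eq:solve}
v=\frac{\sum_ic_i}{\rho_1-\rho_2}(1,-1,0,\dots,0)^T,\qquad v_i'=c_i-\rho_iv_i .
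\end{equation}
We use this solution to define $S_{j,s}$.

At time $T-2$ each agent bids a single number, which serves as both $o_i$ and $\zeta_i$. The ISO sets
\[
u=\sum_{s\le T-2}\sum_jo_j(s)L_{j,s}+\sum_{s\le T-3}\sum_j\big(\zeta_j(s)-o_j(s)\big)S_{j,s},\qquad
\pi_i=\frac14\sum_sM_{ii}(s)\big(o_i^2(s)+\zeta_i^2(s)\big).
\]
It may publish the whole dispatch, but discloses nothing else. Each payment depends only on the agent's own bids and dispatch, so it could also be collected step by step without revealing anything.

\begin{theorem}\label{thm:two}
Suppose that the $\alpha_i$ are not all equal and $3\le k\le T$. Then the two-bid mechanism is an LQ mechanism in which only truthful bids are $k$-rational. In particular, a single block gives depth at most $3$.

If the system is also stable, then $\Gamma\le c'(\min_i|a_i|)^{-2T/(k-2)}$, where $c'$ does not depend on $T$ or $k$.
\end{theorem}
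\begin{proof}
Truthful bids trigger no settlement, so (EF) holds. By \eqref{eq:exp} and \eqref{eq:settle}, the payoff \eqref{eq:red} is a constant plus
\begin{equation}\label{eq:pay2}
\E\sum_{s\ge t}\Big[-\frac14M_{ii}\big((o_i-z_i)^2+(\zeta_i-z_i)^2\big)+z_i\sum_{j\ne i}M_{ij}\zeta_j\Big],
\end{equation}
with all quantities evaluated at time $s$. The open bids of the others do not appear.

We claim that, for $1\le l\le k-1$, every $l$-rational bid made at time $T-2$ or in the last $l-1$ blocks has $\zeta_i=z_i$. For $l=1$ this holds because bids at time $T-2$ are simultaneous.

For the induction step, consider a time $t\le T-3$ and a conjecture in which the others' sealed bids are truthful after $\bar t$. Modify any strategy of agent $i$ as follows. It makes the same open bids as before through time $\bar t$, privately simulating the old strategy, and makes all its other bids truthfully. The dispatch before $\bar t$ is unchanged, since the altered sealed bids are settled no earlier than $\bar t$. Hence the simulation is possible, and the others' bids through $\bar t$ are unchanged. Their later sealed bids equal $z_j$ in either case. So the cross terms in \eqref{eq:pay2} are unchanged, and no square increases. The improvement is strict if the old strategy had $\zeta_i(t)\ne z_i(t)$. This proves the claim.

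Thus all $(k-1)$-rational sealed bids are truthful. Against such bids the cross terms are fixed, so every best reply is truthful in both components. This gives (IC) and the assertion about $k$-rational bids.

For the fragility, consider a deviation $\eta=(\eta_o,\eta_\zeta)$ at time $s\le T-3$. It costs the agent $M_{ii}(s)|\eta|^2/4$, and it costs society
\[
\cC\big(\eta_oL_{i,s}+(\eta_\zeta-\eta_o)S_{i,s}\big)\le|\eta|^2\big(M_{ii}(s)+4\cC(S_{i,s})\big).
\]
We have $M_{ji}^2\le M_{jj}M_{ii}$, $|\gamma_j(\bar s+1)|\ge2|q_jb_ja_j|$ and $\bar s+1-s\le d$. Therefore \eqref{eq:solve} bounds $\cC(S_{i,s})$ by a constant times $M_{ii}(s)(\min_j|a_j|)^{-2d}$. At time $T-2$ the ratio of the two costs is $1$. The bound follows from $d\le T/(k-2)+1$.
\end{proof}

Each deletion in this proof is by strict dominance against the surviving strategies. It uses no beliefs about the other agents' states.

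\section{The Lower Bounds}\label{sec:low}

We now fix an arbitrary LQ mechanism and show that doubt about a late bid propagates to earlier bids. We first check that optimal control does couple the agents. If the poles are equal, then $\gamma_i(t)/(q_ib_i)$ does not depend on $i$, so every balanced path satisfies
\begin{equation}\label{eq:cons}
\sum_i\frac{y_{i,s}(u)}{q_ib_i}=0 .
\end{equation}

\begin{lemma}\label{lem:gen}
Let $i\ne j$ and $t\le T-2$.
\begin{itemize}
\item[(a)] If all poles are equal, then $K_{ij}(t)\ne0$.
\item[(b)] For almost all systems, all such $K_{ij}(t)$ and $M_{ij}(t)$ are nonzero.
\item[(c)] For almost all stable systems, $|M_{ij}(t)|\ge\delta$ for some $\delta>0$ independent of $T$ and $t$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Let $a$ be the pole. Let $\Phi$ be the lower triangular matrix of order $T-1-t$ with entries $a^{l-l'}$, and let $e$ be the first unit vector. Put $\Psi=\Phi^T\Phi$ and $Z_l=-r_lI-q_lb_l^2\Psi$. By certainty equivalence, we may compute column $j$ of $K(t)$ from the noiseless problem in which $x_j(t)=1$ and the other states are zero. For the inputs at times $t,\dots,T-2$, its Lagrange conditions are
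\[
Z_lu_l=\mathbf 1_{\{l=j\}}\,aq_jb_j\Psi e-\nu,\qquad \sum_lu_l=0 .
\]
Hence
\begin{equation}\label{eq:K}
K_{ij}(t)=-aq_jb_j\,e^TZ_i^{-1}\Big(\sum_lZ_l^{-1}\Big)^{-1}Z_j^{-1}\Psi e .
\end{equation}
The matrices in this product commute and are positive definite, so $K_{ij}(t)\neq0$.

(b) For each value of $T-t$, the entries are rational functions of the parameters. It suffices to show that they are nonzero for identical agents. There $K_{ij}\ne0$ by (a), so $M_{jj}\ge2|r_i|K_{ij}^2>0$. Symmetry and \eqref{eq:cons} give $M_{ij}=-M_{jj}/(N-1)$.

(c) A path in $\cV_t$ minimizes $\cC$ among the paths in $\cU_t$ with the same value at $t$. Therefore
\[
M(t)=-2K(t)^T\big(R+B^TP(t+1)B\big)K(t),
\]
where $R=\operatorname{diag}(r_i)$, $B=\operatorname{diag}(b_i)$, and $P$ is the Riccati matrix for balanced inputs. For a stable system, $P(t)$ converges as $T-t\to\infty$ to the stabilizing solution of the algebraic Riccati equation \cite{lr}. That solution is real-analytic in the parameters, by the implicit function theorem: the linearized equation $X\mapsto X-A_{\rm cl}^TXA_{\rm cl}$ is invertible because the closed-loop matrix $A_{\rm cl}$ is stable.

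So $M_{ij}(t)$ has a limit that is analytic on the connected set $\{|a_l|<1,\ b_l\in\mathbb R,\ q_l,r_l<0\}$. For identical agents the spectrum of $\Psi$ lies in $[(1+|a|)^{-2},(1-|a|)^{-2}]$, so \eqref{eq:K} is bounded away from zero. By the proof of (b), the limit is nonzero there. It is therefore nonzero almost everywhere. Together with (b), this proves (c).
\end{proof}

Let $Y_{ij,t}(\eta):=y_{i,t}(D_{j,t}\eta)$ be the exposure of agent $i$ to a deviation by agent $j$. Let $n_{i,t}$ be the coefficient vector of $z_i(t)$ in $\mu_{i,t}$. The next lemma shows that no choice of payments can cancel an exposure.

\begin{lemma}\label{lem:env}
\begin{itemize}
\item[(a)] $W_{i,t}$ does not depend on $z_i(0),\dots,z_i(t-1)$. Its mixed derivative with respect to $z_i(t)$ and the bid of agent $j$ in direction $\eta$ is $Y_{ij,t}(\eta)$.
\item[(b)] $Y_{ii,t}(\eta)=n_{i,t}^TG_{i,t}\eta$.
\item[(c)] $D_{i,t}n_{i,t}=L_{i,t}$. In particular, $Y_{ji,t}(n_{i,t})=M_{ji}(t)$ for every $j$.
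\end{itemize}
\end{lemma}
\begin{proof}
Let $\xi'$ differ from $\xi$ only in $z_i(0),\dots,z_i(t)$, and let $\theta=z_i'(t)-z_i(t)$. After time $t$, agent $i$ can bid at $\xi'$ as it would at $\xi$, by subtracting $a_i^{\tau-t}\theta$ from each $z_i(\tau)$. By (IC),
\[
W_{i,t}(\xi',m)\ge W_{i,t}(\xi,m)+\theta\,\E[y_{i,t}(u)\mid\xi,m].
\]
Equality holds at $\xi'=\xi$, so the two sides have the same derivatives there. Differentiating once more in $m$ gives (a).

When the others are truthful, $W_{i,t}$ is a function of $\xi$ minus $\frac12(m_i-\mu_{i,t})^TG_{i,t}(m_i-\mu_{i,t})$. Applying (a) with $j=i$ gives (b).

By (a) and the uniqueness in (IC), truthful bids do not depend directly on past values of $z$. Raising $z_i(t)$ by one, with all other values of $z$ fixed, therefore changes the bids exactly as the deviation $n_{i,t}$ does. Since $z$ has full support, (EF) is an identity of linear maps, and (c) follows from Lemma \ref{lem:layer}.
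\end{proof}

We track the directions in which arbitrarily large lies survive.

\begin{defn}[Free directions]
A vector $v$ is \emph{$k$-free} for agent $j$ at time $t$ if there are a constant $c>0$ and an affine function $\phi(h)$, with nonzero coefficient of $z_j(t)$, such that $\mu_{j,t}(h)+\lambda v$ is $k$-rational whenever $\phi(h)\ne0$ and $|\lambda|\ge c(1+|h|)$. Let $\cF^k_{j,t}$ be the span of these vectors. For $i\ne j$, we say that $j$ \emph{influences} $i$ at $(t,k)$ if $Y_{ij,t}$ does not vanish on $\cF^k_{j,t}$.
\end{defn}

Every vector is $0$-free. By Lemma \ref{lem:env}(c), $j$ influences $i$ at $(t,0)$ whenever $M_{ij}(t)\ne0$.

Let $v$ be $k$-free, let $\psi$ be any affine function of the observation, and put $A=\max\{|\psi|,c(1+|h|)\}$. Agent $j$ can choose $\lambda$ by either of two rules.
\begin{itemize}
\item[(I)] Take $\lambda=A\operatorname{sgn}\psi$ with probability $|\psi|/A$, and $\lambda=0$ otherwise. The conditional mean is $\psi$.
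\item[(II)] Take $\lambda=\pm A$ with probability $\psi^2/(2A^2)$ each, and $\lambda=0$ otherwise. The conditional mean is $0$ and the conditional second moment is $\psi^2$.
\end{itemize}
When $\phi(h)=0$ it takes $\lambda=0$. This event has probability zero whatever happened earlier, because $z_j(t)$ contains fresh Gaussian noise. Combined with truthful bids at all other times, both rules are $k$-rational strategies. If the others are truthful, rule (II) with constant $\psi$ loses $\psi^2\cC(D_{j,t}v)$ in welfare. Consequently,
\begin{equation}\label{eq:loss}
D_{j,t}\ne0\ \text{on}\ \cF^k_{j,t}\quad\Longrightarrow\quad\text{$k$-rational profiles have unbounded welfare loss.}
\end{equation}
In particular, any influence at order $k$ implies that the depth exceeds $k$.

The main lemma says that an agent who influences $i$ can reward $i$ for distorting any earlier dispatch that it has received.

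\begin{lemma}\label{lem:prop}
Let $t\le\tau<t'\le T-2$, and suppose that $j$ influences $i$ at $(t',k)$. Define $f$ by $f^T\eta=(D_{i,t}\eta)_j(\tau)$. Then $G_{i,t}^{-1}f\in\cF^{k+1}_{i,t}$.
\end{lemma}
\begin{proof}
\emph{The conjectures.} Choose a $k$-free vector $v$ with $Y_{ij,t'}(v)\ne0$. Fix an observation $h$ of agent $i$ at time $t$. Let the agent be sure of the history in which the others' free responses are zero and the earlier bids form the least-norm vector consistent with $h$. This history is linear in $h$. Let the agent expect truthful bids from the others, except that $j$ adds $\lambda v$ at time $t'$. Here $\lambda$ follows rule (I) or (II) with
\[
\psi=\varepsilon X+\theta,\qquad X:=u_j(\tau),
\]
for constants $\varepsilon,\theta$ to be chosen. Agent $j$ has observed $X$ by time $t'$, so these strategies are $k$-rational.

\emph{The payoff.} By (IC), it is optimal for $i$ to be truthful after $t'$. Let $\eta=(\eta_t,\dots,\eta_{t'})$ list its deviations from its truthful bids until then, and let $\bG=\operatorname{diag}(G_{i,t},\dots,G_{i,t'})$. Adding $\lambda v$ changes $W_{i,t'}$ by $\lambda\ell+\chi\lambda^2$. Here $\chi$ is a constant, and $\ell$ is the derivative of $W_{i,t'}$ in direction $v$ at $\lambda=0$. Telescoping the one-step losses shows that the payoff of $i$ is a constant plus
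\begin{equation}\label{eq:obj}
\E\big[-\tfrac12\eta^T\bG\eta+\lambda\ell+\chi\lambda^2\big].
\end{equation}
By linearity,
\[
X=X_0+\ff^T\eta,\qquad \ell=\ell_0+\bg^T\eta,
\]
where $X_0,\ell_0$ are affine in $h$ and the future noise, and $\ff,\bg$ are constant vectors. The first block of $\ff$ is $f$. Call the first block of $\bg$ simply $g$. Bars will denote means.

\emph{Best replies.} In each case below, \eqref{eq:obj} is a constant plus $\E[-\frac12\eta^T\bH\eta+\mathbf b^T\eta]$, where $\bH>0$ is constant and $\mathbf b$ is affine in the noise. Such a problem has an affine solution whose mean satisfies $\bH\bar\eta=\bar{\mathbf b}$.

To see this, let $h^0_\sigma$ be the observation that $i$ would have at time $\sigma$ if $\eta=0$. The actual observation differs from it by a linear function of the agent's earlier deviations. So the agent in effect chooses $\eta_\sigma$ as a function of $h^0_\sigma$ and its seed. Take the best affine choice. The residual $(\mathbf b-\bH\eta)_\sigma$ has mean zero and is uncorrelated with $h^0_\sigma$. The two are jointly Gaussian, hence independent. The first-order condition therefore holds against every strategy, and concavity gives optimality. Since $h^0_t=h$ is fixed, the first deviation $\eta_t$ equals the first block of $\bar\eta$.

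\emph{Case 1: $\chi\ne0$.} Use rule (II). Then $\bH=\bG-2\chi\varepsilon^2\ff\ff^T$, which is positive definite for small $\varepsilon\ne0$. The equation for the mean is
\[
\bG\bar\eta=2\chi\varepsilon\big(\varepsilon\bar X_0+\varepsilon\ff^T\bar\eta+\theta\big)\ff .
\]
For any real $s$, a suitable $\theta$ makes $\bar\eta=s\bG^{-1}\ff$ the solution. So $G_{i,t}^{-1}f$ is $(k+1)$-free.

In the remaining cases $\chi=0$, and we use rule (I). Then $\bH=\bG-\varepsilon(\ff\bg^T+\bg\ff^T)$, and the equation for the mean is
\[
\bG\bar\eta=\varepsilon\big(\bar\ell_0+\bg^T\bar\eta\big)\ff+\big(\varepsilon\bar X_0+\varepsilon\ff^T\bar\eta+\theta\big)\bg .
\]
Given real $s$ and $\beta$, the vector $\bar\eta=s\bG^{-1}(\ff+\beta\bg)$ solves it if we take
\[
\varepsilon=\frac{s}{\bar\ell_0+s\omega},\qquad \omega:=\bg^T\bG^{-1}(\ff+\beta\bg),
\]
and choose $\theta$ to make the coefficient of $\bg$ equal to $s\beta$. It remains to check that the denominator is nonzero and that $\bH>0$.

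\emph{Case 2: $\chi=0$ and $\bg\ne0$.} Choose $\varepsilon_0>0$ such that $\bH>0$ for $|\varepsilon|\le\varepsilon_0$. For all large $|\beta|$ we have $|\omega|\ge1+1/\varepsilon_0$. Then $|s|>|\bar\ell_0|$ implies $|\bar\ell_0+s\omega|\ge|s|/\varepsilon_0$, so both requirements hold. Since $\bar\ell_0$ is affine in $h$, the vector $G_{i,t}^{-1}(f+\beta g)$ is $(k+1)$-free. Averaging over $\beta$ and $-\beta$ gives the claim.

\emph{Case 3: $\chi=0$ and $\bg=0$.} Now $\bH=\bG$, and every $s$ is allowed when $\bar\ell_0\ne0$. We take $\phi=\bar\ell_0$, and must show that it depends on $z_i(t)$. Since $\bg=0$, we have $\ell=\ell_0$ under every strategy of $i$. Raise $z_i(t)$ by one, and let $i$ keep its former bids through time $t'$. Only $z_i(t),\dots,z_i(t')$ change. By Lemma \ref{lem:env}(a), $\ell$ changes by $a_i^{t'-t}Y_{ij,t'}(v)\ne0$. So $G_{i,t}^{-1}f$ is $(k+1)$-free.
\end{proof}

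When $\tau=t$, Lemmas \ref{lem:layer} and \ref{lem:env} show that the new direction satisfies
\begin{equation}\label{eq:own}
Y_{ii,t}(G_{i,t}^{-1}f)=n_{i,t}^Tf=K_{ji}(t).
\end{equation}
We can now show when Theorem \ref{thm:one} is optimal.

\begin{theorem}\label{thm:full}
In each of the following cases, $(T-2)$-rational profiles have unbounded welfare loss, and so the depth is at least $T-1$:
\begin{itemize}
\item[(a)] every system with a common pole, and every LQ mechanism;
\item[(b)] almost all systems, and every LQ mechanism in which each bid is at most one number.
\end{itemize}
\end{theorem}
\begin{proof}
By Lemma \ref{lem:gen}, $M_{ij}(T-2)=\gamma_i(T-2)K_{ij}(T-2)\ne0$ for $i\ne j$. So there is an influence at $(T-2,0)$.

Suppose that $j$ influences $i$ at $(t+1,k)$. Lemma \ref{lem:prop} and \eqref{eq:own} give $v\in\cF^{k+1}_{i,t}$ with $Y_{ii,t}(v)=K_{ji}(t)\ne0$. In case (a), \eqref{eq:cons} forces $Y_{li,t}(v)\ne0$ for some $l\ne i$. In case (b), $v$ spans the bid space, so $n_{i,t}\in\cF^{k+1}_{i,t}$, and $Y_{ji,t}(n_{i,t})=M_{ji}(t)\ne0$. In either case $i$ influences some agent at $(t,k+1)$.

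By induction there is an influence at $(0,T-2)$, and \eqref{eq:loss} applies.
\end{proof}

The two-bid mechanism breaks this chain by hiding part of a bid for a long time. A stable agent, however, has little exposure to the distant future. A hidden bid can therefore matter only through a large settlement. This gives the trade-off between depth and fragility.

\begin{theorem}\label{thm:trade}
Number the agents so that $|a_1|\le|a_2|\le\dots\le|a_N|$. Let $\Gamma^*(T,k)$ be the infimum of the fragility over LQ mechanisms of depth at most $k$. For almost all stable systems, there are $c,c'>0$ such that
\[
c\,|a_2|^{-2T/k}\ \le\ \Gamma^*(T,k)\ \le\ c'\,|a_1|^{-2T/(k-2)}\qquad\text{for all }3\le k\le T.
\]
\end{theorem}
\begin{proof}
The upper bound is Theorem \ref{thm:two}. For the lower bound, fix a mechanism of depth at most $k$, and put $d=\lfloor(T-2)/k\rfloor\ge T/k-2$. The deviation $n_{i,t}$ costs both the agent and society $M_{ii}(t)/2$, so $\Gamma\ge1$. This settles the case $d=0$.

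Let $d\ge1$ and $\{i,j\}=\{1,2\}$, and suppose that $j$ influences $i$ at $(t+d,l)$. For $t\le\tau<t+d$, let $f_\tau$ be the vector in Lemma \ref{lem:prop}. Write $n_{i,t}=n'+n''$, where $n'$ is the $G_{i,t}$-orthogonal projection of $n_{i,t}$ onto the span of the vectors $G_{i,t}^{-1}f_\tau$. Then $n'\in\cF^{l+1}_{i,t}$, and
\[
f_\tau^Tn''=0\quad(t\le\tau<t+d),\qquad (n'')^TG_{i,t}n''\le n_{i,t}^TG_{i,t}n_{i,t}=M_{ii}(t).
\]
Thus the path $u=D_{i,t}n''$ has $u_j(\tau)=0$ before time $t+d$, and
\[
|r_j|\sum_\tau u_j^2(\tau)\le\cC(u)\le\tfrac12\Gamma M_{ii}(t).
\]
By the Cauchy-Schwarz inequality,
\[
|Y_{ji,t}(n'')|=\Big|\sum_{\tau\ge t+d}\gamma_j(\tau)a_j^{\tau-t}u_j(\tau)\Big|\le c_1|a_2|^d\sqrt\Gamma,
\]
where $c_1$ depends only on the system. On the other hand, $|Y_{ji,t}(n_{i,t})|=|M_{ji}(t)|\ge\delta$ by Lemma \ref{lem:gen}(c).

If $c_1|a_2|^d\sqrt\Gamma<\delta$, it follows that $Y_{ji,t}(n')\ne0$, so $i$ influences $j$ at $(t,l+1)$. Starting from $(T-2,0)$ and alternating the two agents, we then obtain an influence at $(T-2-kd,k)$. This contradicts the assumed depth. Hence $\Gamma\ge(\delta/c_1)^2|a_2|^{-2d}$.
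\end{proof}

Finally, the number three cannot be lowered in general, whatever the fragility.

\begin{theorem}\label{thm:three}
For almost all systems with all poles in $(0,1)$, and every $T\ge4$, the least depth of an LQ mechanism is exactly $3$.
\end{theorem}
\begin{proof}
Theorem \ref{thm:two} gives the upper bound. Take a system satisfying Lemma \ref{lem:gen}(b), suppose that some mechanism has depth at most $2$, and put $t=T-3$.

Fix $j$. Every $l\ne j$ influences $j$ at $(T-2,0)$. By Lemma \ref{lem:prop}, $\cF^1_{j,t}$ contains $G_{j,t}^{-1}f_l$, where $f_l^T\eta=(D_{j,t}\eta)_l(t)$. Let $v_j$ be the $G_{j,t}$-orthogonal projection of $n_{j,t}$ onto the span of these vectors. At time $t$, the paths $D_{j,t}v_j$ and $D_{j,t}n_{j,t}$ agree for all $l\ne j$, and by balance also for $j$. Their common value is the nonzero column $K_{\cdot j}(t)$. So $v_j\ne0$, and
\[
Y_{jj,t}(v_j)=v_j^TG_{j,t}v_j>0 .
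\]
Also $Y_{ij,t}(v_j)=0$ for $i\ne j$. Otherwise $j$ would influence $i$ at $(t,1)$, and Lemma \ref{lem:prop} at time $t-1$, with \eqref{eq:own} and \eqref{eq:loss}, would give depth greater than $2$.

For $t=T-3$ we have $y_{i,t}(u)=2q_ib_ia_i^2\big(\alpha_iu_i(t)+u_i(t+1)\big)$. Apply this to $u=D_{j,t}v_j$, divide by $2q_ib_ia_i^2$, and sum over $i$. By balance,
\[
\alpha^TK_{\cdot j}(t)=\frac{Y_{jj,t}(v_j)}{2q_jb_ja_j^2},
\]
which has the sign of $-b_j$. Hence $K(t)x\ne0$ for every state $x$ with all $x_j/b_j>0$.

We obtain a contradiction by finding such a state at which the optimal dispatch is zero. Put $\kappa_i=|q_i|b_i^2$ and $s_i=a_ix_i/b_i$. In the noiseless problem from time $t$, inputs $u_i,u_i'$ at times $t,t+1$ cost agent $i$
\[
|r_i|\big(u_i^2+(u_i')^2\big)+\kappa_i(s_i+u_i)^2+\kappa_i\big(a_i(s_i+u_i)+u_i'\big)^2 .
\]
Let $\theta_i=a_i\kappa_i/(\kappa_i+|r_i|)\in(0,1)$ and $\omega_i=\kappa_i+a_i\theta_i|r_i|>0$. Direct substitution shows that, at
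\[
s_i=\frac{\nu-\theta_i}{\omega_i},\qquad u_i=0,\qquad u_i'=\frac{\theta_i}{\omega_i}(\alpha_i-\nu),
\]
the derivatives of this cost in $u_i$ and $u_i'$ are $2\nu$ and $2$, for every $i$. Choose $\nu$ to be the average of the $\alpha_i$ with weights $\theta_i/\omega_i$. Then $u'$ is balanced, so these inputs satisfy the Lagrange conditions and are optimal. Thus $K(t)x=0$. But $\nu\ge2>\theta_i$, so all $s_i>0$, and hence all $x_i/b_i>0$.
\end{proof}

\section{Concluding Remarks}\label{sec:end}

Among LQ mechanisms for scalar agents, the recursion over the whole horizon assumed by Ma and Kumar is necessary when the agents have a common pole. For almost all systems, it is also necessary when each bid is one number. If some two poles are neither equal nor reciprocal, a second number reduces it to three rounds. For almost all stable systems, a reduction to $k$ rounds makes some wrong bid exponentially more costly, in $T/k$, to society than to the bidder.

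The lower bounds use linear dispatch and disclosure, quadratic payments, exact efficiency and exact balance. They also allow conjectures to be formed afresh at each observation. We do not know the least depth for nonlinear mechanisms, for agents with vector states, or under a common prior with Bayesian updating. The exact constant in the exponent of Theorem \ref{thm:trade} also remains open.

\end{document}
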